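# Uncomputability of Optimal $\ell_1$ and $\mathcal H_2/\ell_1$ Performance for Plants with Eight Independent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the optimal peak-to-peak gain of a linear time-invariant model matching problem can be an uncomputable number. This happens for single input single output plants which are finite rational combinations of pure delays, when the delays are generated by eight rationally independent numbers. With one fixed control channel, which has no zeros in the closed right half plane, the optimal costs are exactly the nonnegative upper semicomputable reals. No algorithm therefore provides converging lower bounds for this class. Uncomputability carries over to strictly feasible $\mathcal H_2/\ell_1$ problems and to discrete-time spatially invariant plants on a seven-dimensional lattice. The control channel is not bounded away from zero on the imaginary axis. For algebraic delays this feature is necessary.

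## 1 Introduction

An $\ell_1$ or $\mathcal H_2/\ell_1$ design problem is convex but infinite dimensional, and it is usually regarded as solved once upper and lower bounds converging to the optimal cost can be computed. Upper bounds come from trying controllers. Lower bounds are harder to obtain, and they are what certifies a design.

For rational discrete-time plants the classical lower bounds come from zero interpolation [3]. In [9] it was shown that interpolation can be replaced by a bound $\|Q\|_1\le\alpha$ on the Youla parameter, followed by truncation. Salapaka, Khammash and Dahleh [14] extended this to the MIMO $\mathcal H_2/\ell_1$ problem. They also showed that the added constraint is redundant for large $\alpha$, under rank assumptions and in the absence of unit circle zeros. Their convergence proof makes no use of rationality. It thus raises the hope of a solution for plants with delays and for spatially invariant plants [1], where finite interpolation is not available. In [4] the $L_1$ sensitivity problem with commensurate input delays was reduced to a one-parameter family of finite linear programs. We know of no earlier work which decides whether the cost can be computed for incommensurate delays.

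We prove that in general it cannot, by any method. Given eight rationally independent positive numbers, we construct a finite sum of delays $u$, with integer coefficients and with delays in the group generated by these numbers, such that
$$\inf_Q\|h-u*Q\|_1$$
takes every nonnegative upper semicomputable value as $h$ ranges over such sums with rational coefficients. The transfer function of $u$ has no zeros in the closed right half plane, so there is nothing to interpolate. For algebraic delays the regularized problem of [9, 14] remains solvable for each $\alpha$. However, for one fixed $h$, the value of $\alpha$ needed for accuracy $2^{-k}$ outgrows every computable function of $k$.

Undecidability is known for nonlinear and switched systems [2] and for the stability of predictive control [11]. Optimizers of finite programs can also depend uncomputably on real data [10]. Our result concerns the value of an unconstrained convex problem with finitely many rational coefficients. Related quantities on lattices are computable, such as the $\ell_2$ operator norm of a convolution [6] and the least energy per site of a local interaction [16]. Our description of the optimal costs has the same form as the description of the entropies of multidimensional shifts of finite type in [8], but the proof is different.

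The main difficulty is that a norm enforces constraints only up to a small error, and a step by step simulation of a machine accumulates this error. We use Diophantine representations [13] instead, and we test multiplication with an error that does not depend on the size of the numbers. The test is an affine group action which has a finite orbit if $c=a^2$ and is paradoxical otherwise. The paradox is due to von Neumann [15], and the finite orbits are of the kind used by Margulis [12] to construct expanders.

Section 2 collects background material. Section 3 states the problems and relates them to a problem with prescribed marginals. Section 4 contains the construction, Section 5 the main theorem and its consequences, and Section 6 some concluding remarks.

## 2 Preliminaries

### 2.1 System preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $x=(x_0,\dots,x_{D-1})\in\mathbb Z^D$. A *polynomial* is a finitely supported real function on $\mathbb Z^D$, and $\delta_x$ is the unit mass at $x$. Given $\tau\in\mathbb R^D$, a function on $\mathbb Z^D$ is *causal* if it vanishes wherever $\tau\cdot x<0$. We treat two cases together.

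**The delay case.** The numbers $\tau_0,\dots,\tau_{D-1}$ are positive and linearly independent over $\mathbb Q$, for example $\tau_i=2^{i/D}$. A stable system is a finite real Borel measure on $[0,\infty)$. Its total variation $\|\cdot\|_1$ is its peak-to-peak gain. A causal $q\in\ell_1(\mathbb Z^D)$ is identified with the measure having mass $q(x)$ at time $\tau\cdot x$. Its transfer function is
$$\hat q(s)=\sum_x q(x)\exp(-s\,\tau\cdot x).$$
This identification preserves norms and convolutions.

**The array case.** Here $\tau=(1,0,\dots,0)$. The coordinate $x_0$ is discrete time and the others are spatial. A stable system is a causal element of $\ell_1(\mathbb Z^D)$.

For causal polynomials $h$ and $u$, consider the plant
$$G=\begin{pmatrix}h&-u\\ \delta_0&0\end{pmatrix}.$$
Its stabilizing controllers are the stable systems $Q$, and its closed loop maps are $h-u*Q$. Algorithms receive polynomials as lists of lattice points and rational coefficients.

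### 2.2 Mathematical preliminaries

**Definition 1 (Semicomputable numbers)** *A real number is upper (lower) semicomputable if it is the infimum (supremum) of a computable sequence of rationals. It is computable if it is both.*

We fix a sequence $(\beta_e)_{e\in\mathbb N}$ in $[0,1]$. Let $\beta_{2i}$ be the supremum of $0$ and the rationals in $[0,1]$ printed by the $i$th Turing machine. Let $\beta_{2i+1}$ be $1$ if that machine halts and $0$ otherwise. Every lower semicomputable number in $[0,1]$ occurs in the sequence, and the set $\{(e,a,b)\in\mathbb N^3:a<b\beta_e\}$ is recursively enumerable.

**Theorem 1 (Davis, Putnam, Robinson, Matiyasevich; see [13])** *If $X\subset\mathbb N^n$ is recursively enumerable, there are $k\ge n$ and $P\in\mathbb Z[z_1,\dots,z_k]$ such that $X$ is the projection of $\{z\in\mathbb N^k:P(z)=0\}$ on the first $n$ coordinates.*

**Theorem 2 (Chaitin, Solovay; see [5])** *There is a lower semicomputable $\Omega\in(0,1)$ which lies in only finitely many members of any computable sequence of open rational intervals with summable lengths. In particular $\Omega$ is not computable.*

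The next lemma is an explicit form of von Neumann's paradox in the plane [15].

**Lemma 1** *Define maps of $\mathbb R^2$ by*
$$Sy=(y_1+y_2,\,y_2),\qquad Ty=(y_1,\,y_1+y_2),\qquad Ry=(y_1+1,\,y_2+1).$$
*There are bounded functions $G_S,G_T,G_R$ such that*
$$\sum_{A\in\{S,T,R\}}\big(G_A(Ay)-G_A(y)\big)\ge1\qquad\text{for all }y\in\mathbb R^2. \tag{1}$$

**Proof:** Let $E_+=\{y_1y_2>0\}$, $E_-=\{y_1y_2<0\}$ and $E_0=\{y_1=y_2\ne0\}$. The sets $SE_+$ and $TE_+$ are the parts of $E_+$ where $|y_1|>|y_2|$ and $|y_1|<|y_2|$. Together with $E_0$ they partition $E_+$. Similarly $S^{-1}E_-$ and $T^{-1}E_-$ are disjoint subsets of $E_-$. The sets $S^{-1}E_0$, $T^{-1}E_0$ and $\{0\}$ partition $\{y_1y_2=0\}$. Take
$$G_A=2\cdot1_{AE_+}-1_{E_-}+1_{E_0}\quad(A=S,T),\qquad G_R=1_{\{(1,1)\}}.$$
The left side of (1) is then
$$\big(2\cdot1_{E_+}-1_{\{(1,1)\}}\big)+\big(2\cdot1_{E_-}-1_{S^{-1}E_-}-1_{T^{-1}E_-}\big)+1_{\{y_1y_2=0\}}\ \ge\ 1.\qquad∎$$

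## 3 Problem statement

The $\ell_1$ problem for causal polynomials $h$ and $u$ is to find
$$\mu(h,u)=\inf_{Q\text{ stable}}\|h-u*Q\|_1. \tag{2}$$
We also consider the $\mathcal H_2/\ell_1$ problem of [14],
$$\inf_{Q\text{ stable}}\|H^{22}-U^2*Q*V^2\|_2^2\quad\text{subject to}\quad\|H^{11}-U^1*Q*V^1\|_1\le\gamma. \tag{3}$$
Here the norm $\|\cdot\|_1$ of a row is the sum of the norms of its entries.

Following [9, 14], let $\nu(\alpha)$ be the value of (2) under the additional constraint $\|Q\|_1\le\alpha$.

In the delay case, restricting a measure to the countable group $\tau\cdot\mathbb Z^D$ commutes with convolution by $u$, fixes $h$, and does not increase norms. In both cases, therefore, $\mu$ and $\nu(\alpha)$ are infima over causal elements of $\ell_1(\mathbb Z^D)$.

We first record what the argument of [9, 14] gives in this setting.

**Lemma 2** *Let the $\tau_i$ be algebraic, and let $h$, $u$ and $\alpha\ge0$ be rational. Then $\nu(\alpha)$ can be computed to any accuracy from $h$, $u$ and $\alpha$. In the delay case, if $\inf_{\omega\in\mathbb R}|\hat u(i\omega)|>0$, then $\mu(h,u)$ can be computed to any accuracy from $h$ and $u$.*

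**Proof:** Let $P_n$ be restriction to $[-n,n]^D$. Let $\nu_n$ be the minimum of $\|P_n(h-u*q)\|_1$ over causal $q$ with $\|q\|_1\le\alpha$. Let $\nu^n$ be the minimum of $\|h-u*q\|_1$ over those $q$ which also satisfy $q=P_nq$. The sign of $\tau\cdot x$ is decidable, so both are finite rational linear programs which can be written down. Clearly $\nu_n\le\nu(\alpha)\le\nu^n$, and truncating $q$ shows that $\nu^n\to\nu(\alpha)$.

The sequence $\nu_n$ is nondecreasing. A subsequence of its minimizers converges pointwise to a causal $q$ with $\|q\|_1\le\alpha$. For every $k$ we get $\|P_k(h-u*q)\|_1\le\lim\nu_n$. Hence $\nu_n\to\nu(\alpha)$, and it suffices to increase $n$ until $\nu^n-\nu_n$ is small.

Under the last hypothesis, Kronecker's theorem shows that the Fourier transform of $u$ has no zero on the $D$-torus. By Wiener's lemma $u$ is invertible in $\ell_1(\mathbb Z^D)$. A search therefore finds a rational polynomial $v$ with $\|\delta_0-v*u\|_1\le1/2$. If $\|h-u*q\|_1\le\|h\|_1$, then
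$$\|q\|_1\le2\|v\|_1\|u*q\|_1\le4\|v\|_1\|h\|_1.$$
Thus $\mu(h,u)=\nu(4\|v\|_1\|h\|_1)$. ∎

We now introduce the auxiliary problem on which the construction is based. Let $\Gamma_0,\dots,\Gamma_r$ be subgroups of $\mathbb Z^D$. Let $J_j$ be the space of polynomials whose sum over each coset of $\Gamma_j$ is zero, and let $J=\bigcap_jJ_j$. These spaces are ideals under convolution. For a polynomial $h$ put
$$m(h)=\inf\{\|\phi\|_1:\ h-\phi\in J\}.$$
This is the least norm compatible with the marginals of $h$ on the groups $\mathbb Z^D/\Gamma_j$.

Let $\mathcal W$ be the set of functions $w=w_0+\dots+w_r$ such that each $w_j:\mathbb Z^D\to\mathbb R$ is invariant under translation by $\Gamma_j$ and $\|w\|_\infty\le1$. The individual summands need not be bounded.

**Lemma 3** *For every polynomial $h$ we have $m(h)=\max_{w\in\mathcal W}\langle h,w\rangle$.*

**Proof:** By the Hahn–Banach theorem, $m(h)$ is the maximum of $\langle h,w\rangle$ over all $w$ which annihilate $J$ and satisfy $\|w\|_\infty\le1$. Let $\mathcal P$ be the space of polynomials. The kernel of the map $\mathcal P\to\bigoplus_j\mathcal P/J_j$ is $J$. A linear functional therefore annihilates $J$ exactly when it is a sum of functionals annihilating the respective $J_j$. The functionals annihilating $J_j$ are given by the $\Gamma_j$-invariant functions. ∎

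Call the family $(\Gamma_j)$ *admissible* if there is an odd $N>0$ such that every $\Gamma_j$ contains $(N,0,\dots,0)$ and has rank at least two. Put $\chi(x)=(-1)^{x_0}$.

**Lemma 4** *For every admissible family there is a causal integer polynomial $u$ such that*
$$\mu(\chi h,u)=m(h)$$
*for all causal polynomials $h$. In the delay case, $\hat u(s)\ne0$ whenever $\operatorname{Re}s\ge0$.*

**Proof:** Choose a basis $\mathcal B_j$ of $\Gamma_j$, with signs such that $\tau\cdot b\ge0$ for $b\in\mathcal B_j$. With products and powers denoting convolution, let
$$M_j=\prod_{b\in\mathcal B_j}\frac{\delta_0+\delta_b}{2},\qquad u_0=\prod_{j=0}^r(\delta_0-M_j).$$
We first show that $\mu(h,u_0)=m(h)$.

Every translate of $u_0$ lies in $J$. Hence $\langle u_0*q,w\rangle=0$ for $q\in\ell_1(\mathbb Z^D)$ and $w\in\mathcal W$. Lemma 3 gives $\mu(h,u_0)\ge m(h)$.

Conversely, let $h-\phi\in J$. Translating $\phi$ by a multiple of $(N,0,\dots,0)$ changes neither its norm nor its marginals, so we may assume that $\phi$ is causal. Put $\psi=h-\phi$ and
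$$q_n=\psi*\prod_j\big(\delta_0+M_j+\dots+M_j^{n-1}\big).$$
Then $q_n$ is causal and $u_0*q_n=\psi*\prod_j(\delta_0-M_j^n)$. Since $\|M_j\|_1=1$,
$$\|\psi-u_0*q_n\|_1\le2^{r+1}\max_j\|\psi*M_j^n\|_1. \tag{4}$$
The ideal $J_j$ contains $\psi$ and is generated by the elements $\delta_0-\delta_b$ with $b\in\mathcal B_j$. For each of them,
$$\|(\delta_0-\delta_b)*M_j^n\|_1\le\Big\|(\delta_0-\delta_b)*\Big(\frac{\delta_0+\delta_b}2\Big)^n\Big\|_1=2^{1-n}\binom n{\lfloor n/2\rfloor}\to0.$$
So (4) tends to zero and $\mu(h,u_0)\le\|\phi\|_1$. This proves $\mu(h,u_0)=m(h)$.

Multiplication by $\chi$ preserves convolution, norms and causality. Hence $\mu(\chi h,\chi u_0)=m(h)$. Let $u$ be $\chi u_0$ multiplied by a power of two which clears denominators.

Consider the delay case and let $\operatorname{Re}s\ge0$. The transfer function of $\chi M_j$ is the product of the numbers
$$\tfrac12\big(1+\chi(b)\exp(-s\,\tau\cdot b)\big),\qquad b\in\mathcal B_j.$$
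Each has modulus at most one, with equality only if $\exp(-s\,\tau\cdot b)=\chi(b)$. By admissibility, $\mathcal B_j$ contains an element $b$ with $\chi(b)=-1$ and another element $b'$. Equality for both would give $s\,\tau\cdot b\in i\pi(2\mathbb Z+1)$ and $s\,\tau\cdot b'\in i\pi\mathbb Z$. Then $\tau\cdot b'/\tau\cdot b$ would be rational, contrary to the independence of the $\tau_i$. So the transfer function of each $\chi M_j$ has modulus less than one at $s$, and $\hat u(s)\neq0$. ∎

## 4 Construction of the plant

In this section we build an admissible family in $\mathbb Z^8$ whose marginal problem encodes $(\beta_e)$.

### 4.1 Affine programs

An *affine program* has finitely many unknown functions $f_i:\mathbb Z^{n_i}\to\mathbb R$, with $n_i\le6$, and finitely many constraints of the form
$$\sum_l a_l\,f_{i_l}(A_ly)\le c\qquad\text{for all }y\in\mathbb Z^6.$$
The sum is finite, $a_l$ and $c$ are integers, and the $A_l$ are integer affine maps. An equation stands for two inequalities. An *$\epsilon$-solution* is a choice of functions, not necessarily bounded, which satisfies every constraint with $c+\epsilon$ in place of $c$.

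**Definition 2 (Enforceable functions)** *A function $\rho:\mathbb Z^n\to\mathbb R$, $n\le6$, is enforceable if there are an affine program with a distinguished unknown $f$ and a constant $C$ such that*

*(i) there is a $0$-solution consisting of bounded functions with $f=\rho$;*

*(ii) for every $\epsilon\ge0$, every $\epsilon$-solution satisfies $f\ge\rho-C\epsilon$ at all points.*

*A set is enforceable if its indicator function is.*

**Lemma 5** *In dimensions at most six, the enforceable sets are closed under finite intersections and under images and preimages by integer affine maps.*

**Proof:** Take disjoint copies of the programs for the given sets, with distinguished unknowns $f$ and $f'$, and add a new distinguished unknown $g$.

- For an intersection, impose $g\ge0$ and $g\ge f+f'-1$.
- For the image under $A$, impose $g\ge0$ and $g(Ay)\ge f(y)$.
- For the preimage under $A$, impose $g(y)\ge f(Ay)$.

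In each case the indicators satisfy the new constraints, which gives (i). Property (ii) for $g$ follows from (ii) for $f$ and $f'$. ∎

Thus a conjunction of enforceable relations among affine forms defines an enforceable set, even after existential quantification, provided that at most six variables occur in all. The next lemma supplies a nonlinear relation and is the central step of the construction.

**Lemma 6** *The parabola $\Pi=\{(a,a^2):a\in\mathbb Z\}$ is enforceable.*

**Proof:** Write $y=(a,c,v,v')\in\mathbb Z^6$ with $v,v'\in\mathbb Z^2$, and put
$$p=(1,a),\qquad p'=(a,c).$$
Define affine maps of $\mathbb Z^6$ which fix $(a,c)$ by
$$\tilde S:(v,v')\mapsto(v+v',v'),\qquad\tilde T:(v,v')\mapsto(v,v+v'),\qquad\tilde R:(v,v')\mapsto(v+p,v'+p).$$
The unknowns are $f$ on $\mathbb Z^2$ and $F_S,F_T,F_R$ on $\mathbb Z^6$. The constraints are $f\ge0$, $f(0,0)\ge1$, and
$$F_A(a,c,v+p',v')=F_A(a,c,v,v')=F_A(a,c,v,v'+p')\qquad(A=S,T,R), \tag{5}$$
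$$f(a,c)+\sum_{A}\big(F_A(\tilde Ay)-F_A(y)\big)\ge1. \tag{6}$$
All arguments are affine in $y$.

To prove (i), set $f=1_\Pi$, and set $F_A=0$ where $c=a^2$. If $c\ne a^2$, the vectors $p$ and $p'$ are linearly independent. There is then a linear map $\psi:\mathbb R^2\to\mathbb R$, depending on $(a,c)$, with $\psi(p)=1$ and $\psi(p')=0$. Using Lemma 1, put
$$F_A(a,c,v,v')=G_A\big(\psi(v),\psi(v')\big).$$
These functions are bounded uniformly in $(a,c)$ and satisfy (5). The map $(v,v')\mapsto(\psi(v),\psi(v'))$ carries the action of $\tilde A$ to that of $A$. Hence (6) follows from (1).

To prove (ii), we need only consider $c=a^2$ with $a\ne0$. Then $p'=ap$. Let
$$O=\{(a,c,ip,i'p):\ 0\le i,i'<|a|\}.$$
The map $\tilde A$ acts on $(i,i')$ as $A$ does. This action is a bijection modulo $|a|$, and the resulting coordinates lie in $[0,2|a|)$. So there is a permutation $\pi_A$ of $O$ such that $\tilde Ay$ is obtained from $\pi_Ay$ by adding $|a|p=\pm p'$ at most once to each of the two vectors.

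In an $\epsilon$-solution, (5) therefore gives $F_A(\tilde Ay)\le F_A(\pi_Ay)+2\epsilon$ for $y\in O$. Averaging (6) over $O$ yields $f(a,c)\ge1-7\epsilon$. ∎

**Lemma 7** *Every recursively enumerable set $X\subset\mathbb N^4$ is enforceable as a subset of $\mathbb Z^4$.*

**Proof:** We apply Lemmas 5 and 6 finitely many times. The familiar device of a pairing function keeps the number of variables small.

The relation $z=xy$ is enforceable, because it holds exactly when $(x-y,t)\in\Pi$ and $(x+y,t+4z)\in\Pi$ for some $t$. The set $\Sigma$ of sums of two squares is enforceable, because $z\in\Sigma$ exactly when $(x,t)\in\Pi$ and $(y,z-t)\in\Pi$ for some $x,y,t$. By Lagrange's theorem $\mathbb N=\Sigma+\Sigma$, so $\mathbb N$ is enforceable.

Cantor's bijection $(x,y)\mapsto z$ from $\mathbb N^2$ onto $\mathbb N$ has the enforceable graph
$$x\in\mathbb N,\qquad y\in\mathbb N,\qquad(x+y,\ 2z-3x-y)\in\Pi.$$
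The two components $\lambda_1,\lambda_2$ of its inverse therefore have enforceable graphs.

Consider the functions $\mathbb N\to\mathbb Z$ with enforceable graphs. They include the constants. They are closed under sums and products, and under composition when the inner function has values in $\mathbb N$, since each of these operations needs at most four variables. In particular they include $\pi_i=\lambda_1\circ\lambda_2^{\,i-1}$, where the power denotes iteration. For every $k$, the map $(\pi_1,\dots,\pi_k)$ sends $\mathbb N$ onto $\mathbb N^k$.

Take $P$ from Theorem 1. The function $F=P(\pi_1,\dots,\pi_k)$ has an enforceable graph. A point $(z_1,\dots,z_4)$ lies in $X$ exactly when some $z$ satisfies $F(z)=0$ and $\pi_i(z)=z_i$ for $i\le4$. This condition has five variables. ∎

**Lemma 8** *The function on $\mathbb Z$ equal to $\beta_e$ for $e\ge0$ and to $0$ for $e<0$ is enforceable.*

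**Proof:** The set
$$X=\{(e,a,b,x)\in\mathbb N^4:\ x<b,\ a<b\beta_e\}$$
is recursively enumerable. Take a program which enforces it, with distinguished unknown $g$. Add unknowns $f$ on $\mathbb Z$ and $F$ on $\mathbb Z^2$, with the constraints $f\ge0$ and
$$\begin{aligned}F(b,x+a)-F(b,x)&\le f(e)+3\big(1-g(e,a,b,x)\big),\\ F(b,x+b)-F(b,x)&\ge1-3\big(1-g(e,a,b,x)\big).\end{aligned} \tag{7}$$

For (i), let $f$ be the stated function and let $g=1_X$. Put $F(b,x)=\min\{2,\max\{0,x/b\}\}$ for $b\ge1$, and $F=0$ otherwise. On $X$ we have $0\le a,x<b$, so the left sides of (7) equal $a/b$ and $1$. Off $X$ both inequalities hold because $0\le F\le2$.

For (ii), take an $\epsilon$-solution. Then $g\ge1-C\epsilon$ on $X$. Put $\eta=(3C+1)\epsilon$, and let $e,a,b\in\mathbb N$ satisfy $a<b\beta_e$. Applying (7) to the identity
$$\sum_{x=0}^{b-1}\big(F(b,x+a)-F(b,x)\big)=\sum_{x=0}^{a-1}\big(F(b,x+b)-F(b,x)\big)$$
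gives $b(f(e)+\eta)\ge a(1-\eta)$. Hence $f(e)\ge a/b-2\eta$. If $\beta_e>0$, taking the supremum over $a/b$ gives $f(e)\ge\beta_e-2\eta$. At the remaining points $f\ge-\epsilon$ suffices. ∎

### 4.2 Stationary programs

Affine substitutions do not commute with translations. We remove them at the price of one more dimension.

A *stationary program* has unknowns $g_1,\dots,g_r:\mathbb Z^7\to\mathbb R$ and consists of

- a nonzero subgroup $L_j\subset\mathbb Z^7$ for each unknown $g_j$;
- finitely many inequalities $\sum_ja_jg_j(x)\le c$ with integer coefficients, each imposed at all $x\in\mathbb Z^7$;
- finitely many *anchors* $g_j(x^j)\ge0$, each imposed at a single point $x^j$, and only on unknowns for which $g_j\le0$ is one of the inequalities.

In an *$\epsilon$-solution*, each $g_j$ is exactly invariant under $L_j$, while the inequalities and anchors hold up to $\epsilon$. Write $\bar e=(e,0,\dots,0)\in\mathbb Z^7$.

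**Lemma 9** *There are a stationary program, an even integer $B>0$ and a constant $C$ with the following properties.*

*(a) There is a $0$-solution $g^\circ$ with $|g_j^\circ|\le1/2$ for all $j$ and $g_1^\circ(\bar e)=\beta_e/B$ for all $e\in\mathbb N$.*

*(b) Every $\epsilon$-solution satisfies $g_1(\bar e)\ge\beta_e/B-C\epsilon$ for all $e\in\mathbb N$.*

*(c) We have $r\ge3$ and $L_r=\mathbb Z^7$, and every inequality has the form*
$$\eta\Big(\sum_{j\in I}g_j+c\Big)\le0,\qquad\eta\in\{1,-1\},\quad c\in\mathbb Z,\quad|I|+|c|\le r. \tag{8}$$

**Proof:** We transform the program of Lemma 8 in three steps. Each step preserves the existence of a bounded exact solution. In each step an $\epsilon$-solution of the new program gives an $O(\epsilon)$-solution of the previous one.

*Step 1.* Pad arguments with zeros, so that all unknowns are defined on $\mathbb Z^6$. Call an affine map *elementary* if it has the form
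$$Ay=y+\ell(y)v,$$
where $v\in\mathbb Z^6$ and $\ell:\mathbb Z^6\to\mathbb Z$ is affine. Translations, multiplication of one coordinate by an integer, and addition of a multiple of one coordinate to another are elementary. By the Smith normal form, every integer affine map of $\mathbb Z^6$ is a composition of such maps.

Introduce an unknown for each intermediate composition. The program then consists of inequalities in which all unknowns are evaluated at the same point, and of equations
$$f'(y)=f\big(y+\ell(y)v\big). \tag{9}$$

*Step 2.* Write $x=(y,t)\in\mathbb Z^6\times\mathbb Z$. Regard the existing unknowns as functions of $x$ with subgroup $\mathbb Z(0,1)$. For each equation (9), introduce unknowns $f^*,d,d'$ with the respective subgroups
$$\mathbb Z(v,-1),\qquad\{t=0\},\qquad\{t=\ell(y)-\ell(0)\}.$$
Replace (9) by the inequalities
$$d\le0,\qquad d'\le0,\qquad\pm(f^*-f)+d\le0,\qquad\pm(f^*-f')+d'\le0$$
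and the anchors $d(0,0)\ge0$ and $d'(0,\ell(0))\ge0$.

An exact solution bounded by $B_0$ extends as follows. Put $f^*(y,t)=f(y+tv)$. Let $d$ vanish on $\{t=0\}$, let $d'$ vanish on $\{t=\ell(y)\}$, and let each equal $-2B_0$ elsewhere.

In an $\epsilon$-solution, invariance and the anchors give $d(y,0)\ge-\epsilon$ and $d'(y,\ell(y))\ge-\epsilon$ for all $y$. Invariance also gives
$$f^*(y,\ell(y))=f^*(y+\ell(y)v,\,0).$$
The left side is within $2\epsilon$ of $f'(y)$, and the right side is within $2\epsilon$ of $f(y+\ell(y)v)$. So (9) holds up to $4\epsilon$.

*Step 3.* Choose an even $B>0$ which is at least twice a bound for the exact solution, and write each unknown as $B$ times a new one. For each rescaled anchored unknown keep the inequality $g\le0$.

For an unknown $g$ we may introduce negated copies $g'$ by $g+g'=0$, and copies $g''$ by $g'+g''=0$, all with the subgroup of $g$. Replace each term $ag$ with $a\ne1$ by a sum of $|a|$ distinct copies of the appropriate sign. This produces inequalities of the form (8). Finally, add unused unknowns with subgroup $\mathbb Z^7$ and exact value zero until all of (c) holds. The distinguished unknown is listed first. ∎

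### 4.3 Reduction to one scalar norm

We now merge all the inequalities into the single bound $\|w\|_\infty\le1$, using residue classes of an eighth coordinate. Finite groups serve a similar purpose in [7], where they merge several tiling equations into one.

**Lemma 10** *Let $D=8$. There are an admissible family, a causal integer polynomial $h$, and integers $c$, $t\ge0$ and $K\ge2$ such that*
$$m\big(h+c\,\delta_{(t,\bar e)}\big)=K-\beta_e\qquad\text{for all }e\in\mathbb N.$$

**Proof:** Take the program of Lemma 9 and put $\theta=2/r$.

*The subgroups.* Choose distinct primes $n',n'',n_1,\dots,n_r\ge5$, with product $N$. Let
$$\Gamma_0=(N/n'')\mathbb Z\times\mathbb Z^7,\qquad\Gamma_j=n''n_j\mathbb Z\times L_j\quad(1\le j\le r).$$
This family is admissible. Let $\eta$, $\sigma$ and $k_j$ be the residues of the zeroth coordinate modulo $n'$, $n''$ and $n_j$. Put $k=(k_1,\dots,k_r)$, and let $x\in\mathbb Z^7$ denote the other coordinates. By the Chinese remainder theorem the residues vary independently. Hence $\mathcal W$ consists of the functions
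$$w(\eta,\sigma,k,x)=w_0(\eta,k)+\sum_{j=1}^rw_j(\sigma,k_j,x) \tag{10}$$
such that $w_j$ is $L_j$-invariant in $x$ and $|w|\le1$. For such a function, the difference
$$\Delta(k,x)=w(\eta,1,k,x)-w(\eta,0,k,0)$$
does not depend on $\eta$.

*The objective.* The residues $k_j=0,1,-1,2$ will stand for the terms $0,1,-1,g_j$. Let $\mathbf 1=(1,\dots,1)$, and let $k^j$ have entry $2$ in position $j$ and zeros elsewhere. The following pairs $(\eta,k)$ are called *tests*.

1. The pairs $(\pm1,0)$.
2. The pairs $(\pm1,k)$ in which $k$ has one entry $1$, one entry $-1$, and zeros elsewhere.
3. For each inequality (8), one pair $(\eta,k)$ in which $k$ equals $2$ on $I$, equals the sign of $c$ in $|c|$ other positions, and is zero elsewhere.
4. The pair $(-1,\mathbf 1)$.

Consider the following signed point evaluations of $w$:
$$\begin{gathered}\eta\,w(\eta,0,k,0)\ \text{ for each test }(\eta,k),\\ w(-1,1,\mathbf 1,0),\\ w(1,1,k^j,x^j)\ \text{ for each anchor }g_j(x^j)\ge0.\end{gathered} \tag{11}$$
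Let $n$ be their number and $E(w)$ their sum. For a positive integer $\Lambda$ to be chosen below, put
$$\Phi_e(w)=\Lambda E(w)-\frac B\theta\,\Delta(k^1,\bar e).$$

The number $B/\theta=rB/2$ is an integer, and only one evaluation point in $\Phi_e$ depends on $e$. Represent each residue class modulo $N$ by a sufficiently large positive integer. Since $\tau_0>0$ and $\tau_1\ge0$, all evaluation points are then causal. Thus $\Phi_e(w)$ is the pairing of $w$ with a polynomial of the form stated in the lemma. By Lemma 3 it remains to prove that
$$\max_{w\in\mathcal W}\Phi_e(w)=\Lambda n-\beta_e. \tag{12}$$

*The value in (12) is attained.* For $1\le j\le r$ put
$$w_j(1,1,x)=\theta,\qquad w_j(1,-1,x)=-\theta,\qquad w_j(1,2,x)=\theta g_j^\circ(x),$$
and let $w_j$ vanish at all other pairs of residues. Fix $k$. As $\sigma$ and $x$ vary, each summand $w_j(\sigma,k_j,x)$ stays in an interval of length $\theta$ containing zero. Their sum $Z$ therefore stays in an interval of length $2$ containing zero.

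If $(\eta,k)$ is not a test, choose $w_0(\eta,k)$ so as to move this interval onto $[-1,1]$. If it is a test, put $w_0(\eta,k)=\eta$. For each of the four kinds of test we have $\eta Z\le0$, and so $\eta w=1+\eta Z\in[-1,1]$. Hence (10) defines an element of $\mathcal W$.

All the evaluations (11) equal $1$. This is immediate for those in the first line. The second is $-1+r\theta=1$. For an anchor, $(1,k^j)$ is the test belonging to $g_j\le0$, and $g_j^\circ(x^j)=0$. Finally $\Delta(k^1,\bar e)=\theta\beta_e/B$. Thus $\Phi_e(w)=\Lambda n-\beta_e$.

*The value in (12) is not exceeded.* Let $w\in\mathcal W$ be arbitrary and put $\epsilon=n-E(w)\ge0$. Each evaluation in (11) is at most $1$, and hence each is at least $1-\epsilon$. Together with $|w|\le1$ this gives
$$\eta\,\Delta(k,x)\le\epsilon\quad\text{for every test }(\eta,k)\text{ and every }x, \tag{13}$$
$$2-2\epsilon\le\Delta(\mathbf 1,0)\le2,\qquad\Delta(k^j,x^j)\ge-\epsilon\ \text{ for every anchor}. \tag{14}$$

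Put $\xi_{j,i}(x)=w_j(1,i,x)-w_j(1,0,x)$, which is exactly $L_j$-invariant. By (10),
$$\Delta(k,x)=\Delta(0,x)+\sum_{j=1}^r\xi_{j,k_j}(x). \tag{15}$$
Tests of the first kind give $|\Delta(0,x)|\le\epsilon$. Tests of the second kind then give
$$|\xi_{j,1}+\xi_{j',-1}|\le2\epsilon\qquad(j\ne j').$$

Since $L_r=\mathbb Z^7$, the function $\xi_{r,1}$ is a constant $\kappa$. Since $r\ge3$, comparison through a third index gives $|\xi_{j,1}-\kappa|\le4\epsilon$ for all $j$. It follows that $|\xi_{j,-1}+\kappa|\le6\epsilon$ for all $j$. By (14) and (15), $|r\kappa-2|\le(4r+3)\epsilon$. Therefore
$$\xi_{j,\pm1}(x)=\pm\theta+O(\epsilon).$$
Here and below the implied constants depend only on the stationary program.

Set $g_j=\xi_{j,2}/\theta$. For the test $(\eta,k)$ belonging to an inequality (8), equation (15) becomes
$$\Delta(k,x)=\theta\Big(\sum_{j\in I}g_j(x)+c\Big)+O(\epsilon).$$
Likewise $\Delta(k^j,x)=\theta g_j(x)+O(\epsilon)$. By (13) and (14), the functions $g_j$ form an $O(\epsilon)$-solution. Lemma 9(b) now gives a constant $C'$, independent of $w$, $e$ and $\Lambda$, such that
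$$\frac B\theta\,\Delta(k^1,\bar e)\ge\beta_e-C'\epsilon.$$
Hence $\Phi_e(w)\le\Lambda n-\beta_e-(\Lambda-C')\epsilon$. Any positive integer $\Lambda\ge C'$ yields (12), and we take $K=\Lambda n$. ∎

## 5 Nonexistence of converging lower bounds

### 5.1 The $\ell_1$ problem

**Theorem 3** *Let $D=8$, in either the delay case or the array case. There are causal integer polynomials $u$ and $h$, and integers $c$, $t\ge0$ and $K\ge2$, such that the polynomials $h_e=h+c\,\delta_{(t,e,0,\dots,0)}$ satisfy*
$$\mu(h_e,u)=K-\beta_e\qquad\text{for all }e\in\mathbb N. \tag{16}$$
*In the delay case $\hat u$ has no zero in the closed right half plane. For this fixed $u$ the following hold.*

*(a) No algorithm, given $e$, computes $\mu(h_e,u)$ with error less than $1/2$.*

*(b) As $h'$ ranges over the causal rational polynomials, the values $\mu(h',u)$ are exactly the nonnegative upper semicomputable real numbers.*

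*(c) For some fixed $e$ we have $\mu(h_e,u)=K-\Omega$. No computable sequence of rational lower bounds converges to this cost.*

**Proof:** Apply Lemma 4 to the family and the polynomials of Lemma 10. Multiplication by $\chi$ preserves the form of these polynomials, because $t$ does not depend on $e$. This proves (16) and the statement about zeros.

For $e=2i+1$, the cost is $K-1$ if the $i$th machine halts and $K$ otherwise. This proves (a).

By Lemma 4, $\mu(h',u)=m(\chi h')$. On each finite support the marginal conditions are rational linear equations, so rational solutions are dense among real ones. Thus $m(\chi h')$ is the infimum of $\|\phi\|_1$ over an enumerable set of rational polynomials, and it is upper semicomputable.

Conversely, let $a>0$ be upper semicomputable. Choose a rational $\lambda$ with $a/K\le\lambda\le a/(K-1)$. Then $K-a/\lambda$ is lower semicomputable and lies in $[0,1]$, so it equals some $\beta_e$. By homogeneity $\mu(\lambda h_e,u)=a$. The value zero is obtained with $h'=0$. This proves (b).

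For (c), choose $e$ with $\beta_e=\Omega$. Converging computable lower bounds would make $K-\Omega$ computable, contrary to Theorem 2. ∎

In the delay case, the plants in (a) differ only in the length $t\tau_0+e\tau_1$ of one delay. Translating $h_e$ and $u$ by a common lattice vector does not change the cost. Their transfer functions may therefore be taken to be ordinary integer polynomials in $\exp(-s\tau_0),\dots,\exp(-s\tau_7)$.

The Fourier transform of $u$ on the $8$-torus vanishes at $(-1,1,\dots,1)$. By Kronecker's theorem $\inf_\omega|\hat u(i\omega)|=0$, although $\hat u$ never vanishes on the axis. Lemma 2 shows that for algebraic delays this cannot be avoided.

The next result describes what happens to the regularization of [9, 14].

**Corollary 1** *Let the $\tau_i$ be algebraic and take the plant of Theorem 3(c), with cost $\mu$. Put*
$$\alpha_k=\inf\big\{\|Q\|_1:\ \|h_e-u*Q\|_1\le\mu+2^{-k}\big\}.$$
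*For every computable $F:\mathbb N\to\mathbb N$ we have $\alpha_k>F(k)$ for all sufficiently large $k$.*

**Proof:** By Lemma 2 we can compute rationals $a_k$ with $|a_k-\nu(F(k)+1)|\le2^{-k}$. If $\alpha_k\le F(k)$, then $\mu\le\nu(F(k)+1)\le\mu+2^{-k}$. In that event $\Omega$ lies in the open interval of radius $2^{2-k}$ about $K-a_k$. By Theorem 2 this happens for only finitely many $k$. ∎

With more delays, even rough estimates of the cost are impossible.

**Corollary 2** *For every $C\ge1$ there is a dimension $D$ with the following property, in both cases. For some fixed causal integer polynomial $u$, no algorithm returns, for every causal integer polynomial $h$, a rational number in $[\mu(h,u)/C,\ C\mu(h,u)]$.*

**Proof:** Take the family of Lemma 10. In $\mathbb Z^{8n}$, the products $\Gamma_{j_1}\times\dots\times\Gamma_{j_n}$ form an admissible family. Denote its marginal value by $m_n$. If $\phi$ has the marginals of a polynomial $f$, then $\phi^{\otimes n}$ has those of $f^{\otimes n}$. If $w\in\mathcal W$, then $w^{\otimes n}$ belongs to the corresponding set for the product family. By Lemma 3,
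$$m_n(f^{\otimes n})=m(f)^n.$$
Apply this to the polynomials of Lemma 10 with $e$ odd. One fixed translation by a multiple of $(N,0,\dots,0)$ makes all their tensor powers causal and preserves their marginals. Lemma 4 then gives costs $(K-1)^n$ or $K^n$, according to whether a given machine halts. Choose $n$ with $(K/(K-1))^n>C^2$. An algorithm of the stated kind would distinguish the two values. ∎

### 5.2 The $\mathcal H_2/\ell_1$ problem

Let $W=\delta_0$ in the array case, and let $\hat W(s)=2/(s+2)$ in the delay case. In both cases $\|W\|_2=1$.

**Corollary 3** *Let $u$ be as in Theorem 3. For a causal rational polynomial $h'$ and a rational $\gamma>\|h'\|_1$, consider (3) with $Q=(Q_1\ \ Q_2)$ and*
$$H^{11}=(h'\ \ 0),\qquad U^1=\delta_0,\qquad V^1=\begin{pmatrix}u&0\\0&\delta_0\end{pmatrix},$$
$$H^{22}=\gamma W,\qquad U^2=W,\qquad V^2=\begin{pmatrix}0\\ \delta_0\end{pmatrix}.$$
*Then $Q=0$ is strictly feasible and the optimal value is $\mu(h',u)^2$. The optimal values of these problems are exactly the nonnegative upper semicomputable reals. In particular, some of them admit no computable converging lower bounds.*

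**Proof:** The constraint reads $\|h'-u*Q_1\|_1+\|Q_2\|_1\le\gamma$, and $Q=0$ satisfies it strictly. For every feasible $Q$, Young's inequality gives
$$\|\gamma W-W*Q_2\|_2\ge\gamma-\|Q_2\|_1\ge\|h'-u*Q_1\|_1\ge\mu(h',u).$$
Conversely, if $a=\|h'-u*Q_1\|_1\le\gamma$, then $Q_2=(\gamma-a)\delta_0$ gives a feasible $Q$ with cost $a^2$. The optimal value is therefore $\mu(h',u)^2$. Squaring is a bijection of the nonnegative upper semicomputable reals, so Theorem 3 gives the remaining statements. ∎

## 6 Conclusions

Optimal $\ell_1$ and $\mathcal H_2/\ell_1$ performance can be uncomputable for plants with eight rationally independent delays, and for arrays on a seven-dimensional lattice. For the $\ell_1$ problem this occurs with scalar data and, in the delay case, with no zeros in the closed right half plane. The existence of computable converging upper bounds is the only restriction on the nonnegative numbers that occur as costs. Some additional information, such as the bound on the Youla parameter used in [9, 14], is thus indispensable for any method covering these plants.

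The plant is built from a Diophantine representation and has very many terms, and no attempt was made to reduce their number. The results for rational plants are not affected. We do not know the least number of independent delays for which the cost can be uncomputable. In particular, the cases of two independent delays and of one-dimensional arrays are not settled here.
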